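\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\title{Does the Decoding Martingale Return? A Recurrence Threshold for the Cumulative Prediction Error of LLM Generation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a large language model (LLM) samples text, the differences between the sampled token indicators and the predicted distributions add up to a martingale. Its mean and second-order moment are known, but they do not tell us whether the error of a single generation keeps coming back near zero. In this work, we determine when it can. For a vocabulary of size $V$, the error escapes to infinity under every softmax model whose logits spread by at most $2\ln V-5$, while an explicit model with spread $2\ln V+1$ makes it recurrent. We also find the slowest possible decay of the return probability. If every token always has probability at least $\eps$, the optimal decay at length $n$ has exponent $d^*/2$, where
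\[
(1-\eps)\,\theta^2\le d^*\le\frac{(1+\theta)^2}{1-\eps V},\qquad \theta=\tfrac12\beta V\sqrt{\eps},
\]
and $\beta=1.3069\ldots$ is Davis's constant. Hence $d^*\sim0.4270\ldots\,\eps V^2$ throughout $V^{-2}\ll\eps\ll V^{-1}$. The same proofs show that the self-interacting walk of Peres, Popov and Sousi on $\mathbb{Z}^m$ becomes recurrent at a bias of order $m^2$.
\end{abstract}

\section{Introduction}

Large language models generate text by drawing each token from a distribution that depends on the tokens before it. Zhu et al.~\cite{zhu} studied the cumulative prediction error $\bm M_n$ of this procedure. It records, for every token, the number of occurrences minus the total probability the token was given. They showed that $\bm M_n$ is a martingale, and that $\E\|\bm M_n\|_2^2$ can be computed from the probabilities of the realized tokens.

They interpret the zero mean of $\bm M_n$ as a sign that errors cancel in the long run. A zero mean, however, describes an average over many generations. Along one generation, the strongest cancellation to hope for is that the error keeps returning to a bounded region. For a model that ignores its context, $\bm M_n$ is a random walk in dimension $V-1$, and as in P\'olya's theorem it escapes as soon as four tokens are in use. A language model has more freedom, because it can react to its own errors.

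This leads to our question: can a model make its cumulative prediction error return, and how confident must it be allowed to become in order to do so? The direct remedy does not work. Raising the probability of an under-produced token raises its expected count and its prediction by the same amount, so no model can create a restoring drift. A model controls only the covariance of its next error.

In this work, we show that this control is sufficient for every vocabulary size, once token probabilities may fall to order $V^{-2}$, and not before. The standard test for transience applies only to probabilities of order $V^{-1}$. Between these two scales we find the exact asymptotics of the optimal return exponent. It is attained by a simple rule, which toses a fair coin between the most over-produced and the most under-produced token.

Our contributions are the following:
\begin{itemize}
\item We bound the return probability of every autoregressive model with a probability floor, and construct a decoder that matches the exponent, including its leading constant.
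\item We locate the recurrence threshold at a probability floor $\Theta(V^{-2})$, and at a logit spread $2\ln V+O(1)$. The second-order moment cannot detect this transition.
\item We determine the order of the critical bias of the Peres--Popov--Sousi walk~\cite{pps}.
\end{itemize}

\section{Related Work}

\paragraph{Martingale Analysis of Decoding.}
The process $\bm M_n$ and its moment identities are taken from Zhu et al.~\cite{zhu}. They also identify the models that minimize and maximize its second-order moment. We study an extremal problem for the same process that concerns its sample paths.

\paragraph{Recurrence of Adaptive Random Walks.}
Zero-drift walks can be recurrent in any dimension if their steps are stretched in the radial direction~\cite{gmmw}. A decoder cannot do this at a typical point, since its covariance must have the multinomial form $\operatorname{diag}(\bm g)-\bm g\bm g^\top$. The closest work is that of Peres, Popov and Sousi~\cite{pps}. They prove transience when, after a common linear change of variables, the trace of each covariance exceeds twice its largest eigenvalue. This test was developed further in~\cite{enp}. They also prove that a lattice walk is recurrent if it favors its largest coordinate strongly enough, and our decoder adapts that rule. Applied to decoding in the Euclidean norm, the trace test requires a floor above $(2-\sqrt3)/V$, or a logit spread below $\ln V+O(1)$. We gain a factor of order $V$ and show that no further gain in order is possible.

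\paragraph{Controlled Martingales.}
Gurel-Gurevich, Peres and Zeitouni~\cite{gpz} showed that variance control can change the exponent of a return probability. Armstrong and Zeitouni~\cite{az} related the optimal exponent to a nonlinear parabolic equation and bounded it for uniformly elliptic controls. The corresponding elliptic theory is in~\cite{ass}. We use the method of self-similar sub- and supersolutions from this literature, together with Lyapunov criteria in the style of Lamperti~\cite{lamperti}. The new ingredient is a pair of explicit test functions whose exponents agree to leading order. The constant $\beta$ and the function $u$ that enter them come from Davis's sharp inequality $\E|W_\tau|\le\beta\,\E\sqrt\tau$ for stopped Brownian motion~\cite{davis}. Our proofs do not use that inequality.

\section{Preliminaries}

This section fixes what it means for a process $\{X_n\}_{n\ge0}$ in a Euclidean space to return. We write $\|\cdot\|$ for the Euclidean norm.

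\begin{definition}[Recurrence and Transience]
The process is \emph{recurrent} if there is a constant $R$ such that, almost surely, $\|X_n\|\le R$ for infinitely many $n$. It is \emph{transient} if $\|X_n\|\to\infty$ almost surely.
\end{definition}

\begin{definition}[Return Dimension]
The \emph{return dimension} of the process is the infimum of all $d>0$ such that
\[
\liminf_{n\to\infty}\,n^{d/2}\Pr(\|X_n\|\le R)>0\quad\text{for some }R<\infty .
\]
\end{definition}

For simple random walk on $\mathbb{Z}^m$ the return dimension is $m$. Apart from optional stopping and the convergence of nonnegative supermartingales, we need one classical result.

\begin{theorem}[Gaussian Poincar\'e Inequality~\cite{chernoff}]\label{thm:poincare}
If $\xi$ is standard normal and $f:\R\to\R$ is Lipschitz, then $\E[f(\xi)^2]-\E[f'(\xi)^2]\le(\E f(\xi))^2$.
\end{theorem}

\section{Theoretical Analysis}

We first determine how small the return dimension of a language model can be. We then locate the recurrence threshold and compare it with the second-order moment. Finally, we apply the analysis to lattice walks. All proofs are in Appendix~A.

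\subsection{Notations}

The vocabulary is $\{1,\dots,V\}$ with $V\ge2$. A \emph{model} is any family of conditional distributions $p(\cdot\mid y_{<t})$, with no restriction on its dependence on the prefix. Generation continues indefinitely, so [EOS] is an ordinary token. We write $\bm\delta_i$ for the $i$-th unit vector.

\textbf{Cumulative Prediction Error} ($\bm M_n$). Following~\cite{zhu}, let
\[
\bm g_t=p(\cdot\mid y_{<t}),\qquad \bm e_t=\bm\delta_{y_t}-\bm g_t,\qquad \bm M_n=\sum_{t=1}^n\bm e_t .
\]
Given the prefix, $\bm e_t$ has mean zero and covariance $\operatorname{diag}(\bm g_t)-\bm g_t\bm g_t^\top$. Recurrence, transience and the return dimension of a model refer to $\{\bm M_n\}$.

\textbf{Probability Floor} ($\eps$). A model has floor $\eps\in(0,1/V)$ if $p(i\mid y_{<t})\ge\eps$ for all tokens and prefixes. We let $d^*(V,\eps)$ be the infimum of the return dimensions of these models.

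\textbf{Logit Spread} ($B$). A model has spread at most $B$ if $p(i\mid y_{<t})\le e^Bp(j\mid y_{<t})$ for all $i,j$ and all prefixes. A network that ends with a normalization layer, a linear map and a softmax has a finite spread, and hence a positive floor.

\textbf{Scale Parameter} ($\theta$). Let $\beta=1.30693\ldots$ be the positive root of
\[
\beta\int_0^\beta e^{r^2/2}\,dr=e^{\beta^2/2},\qquad\text{and put}\qquad\theta=\tfrac12\beta V\sqrt\eps .
\]

\textbf{Max--Min Decoder.} Let $i^+$ be the first index at which $\bm M_{t-1}$ is largest, and $i^-$ the last index at which it is smallest. The max--min decoder with floor $\eps$ is the model
\begin{equation}\label{eq:decoder}
\bm g_t=\eps\bm1+\frac{1-\eps V}{2}\,(\bm\delta_{i^+}+\bm\delta_{i^-}).
\end{equation}

\subsection{Calculation of the Optimal Return Dimension}

We begin with a bound that no model can avoid.

\begin{theorem}\label{thm:upper}
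There is a constant $C=C(V,\eps)$ such that every model with floor $\eps$ satisfies
\[
\Pr(\|\bm M_n\|\le r)\le C\Big(\frac r{\sqrt n}\Big)^{(1-\eps)\theta^2}\qquad\text{for all }n\ge1,\ r\ge1 .
\]
\end{theorem}

The scale $V\sqrt\eps$ has an informal explanation. Over $n$ steps, the floor moves each coordinate by about $\sqrt{\eps n}$, which adds $V\sqrt{\eps n}$ to the $\ell_1$ norm. However the remaining probability is placed, the fluctuations available to cancel this have size at most $\sqrt n$. The next theorem shows that the max--min decoder makes full use of them.

\begin{theorem}\label{thm:lower}
For every $d>(1+\theta)^2/(1-\eps V)$ there are $c,R>0$ such that the max--min decoder satisfies
\[
\Pr(\|\bm M_n\|\le r)\ge c\Big(\frac r{\sqrt n}\Big)^{d}\qquad\text{whenever }R\le r\le\sqrt n .
\]
\end{theorem}

Together, the two bounds determine the optimal return dimension.

\begin{theorem}\label{thm:dimension}
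For all $V\ge2$ and $0<\eps<1/V$,
\[
(1-\eps)\,\theta^2\le d^*(V,\eps)\le\frac{(1+\theta)^2}{1-\eps V}.
\]
In particular, if $\eps V^2\to\infty$ and $\eps V\to0$, then
\[
d^*(V,\eps)=\Big(\frac{\beta^2}4+o(1)\Big)\eps V^2,\qquad\frac{\beta^2}4=0.4270\ldots,
\]
and the max--min decoder attains this value.
\end{theorem}

The constant in Theorem~\ref{thm:upper} does not depend on the model. Thus even a model designed for one particular length $n$ cannot improve the leading term of the exponent, although the max--min decoder does not know $n$.

\subsection{The Recurrence Threshold}

As in P\'olya's theorem, the behavior changes when the bounds on the dimension cross two.

\begin{theorem}\label{thm:floor}
The following statements hold.
\begin{enumerate}
\item If $(1-\eps)\theta^2>2$, every model with floor $\eps$ is transient.
\item If $(1+\theta)^2<2(1-\eps V)$, the max--min decoder is recurrent. This holds whenever $\eps\le1/(5V^2)$.
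\end{enumerate}
\end{theorem}

For all large $V$, the supremum of the floors that allow recurrence therefore lies between $0.40/V^2$ and $4.69/V^2$.

For softmax models, it is more natural to constrain the logits. A spread $B$ guarantees only a floor of order $e^{-B}/V$, so Theorem~\ref{thm:floor} gives transience only up to $B\approx\ln V$. A different test function doubles this range and reaches the threshold.

\begin{theorem}\label{thm:logit}
Every model with spread at most $2\ln V-5$ is transient. For every $B\ge2\ln V+1$, the model that gives logit $B$ to $i^+$ and $i^-$, and logit $0$ to all other tokens, is recurrent.
\end{theorem}

Consider the models whose raw logits have spread at most $B$, sampled at temperature $T$. By Theorem~\ref{thm:logit}, recurrence is possible in this class below the critical temperature $B/(2\ln V+O(1))$ and impossible above it.

\subsection{Recurrence and the Second-Order Moment}

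One may ask whether recurrence can be read off the identity $\E\|\bm M_n\|^2=\E\sum_{t\le n}(1-p(y_t\mid y_{<t}))$ of~\cite{zhu}. Even the whole stream of realized probabilities is not enough.

\begin{theorem}\label{thm:blind}
For every $V\ge4$ there are two models with a positive floor, one recurrent and one transient, under which the process $\{p(y_t\mid y_{<t})\}_{t\ge1}$ has the same law. They have the same second-order moment at every length.
\end{theorem}

\subsection{Application to the Peres--Popov--Sousi Walk}

Let $m\ge3$ and $\gamma\ge1$. At each step, this walk on $\mathbb{Z}^m$ selects the first coordinate of largest absolute value with probability $\gamma/(\gamma+m-1)$, and each other coordinate with probability $1/(\gamma+m-1)$. It then changes the selected coordinate by a fair $\pm1$ step. Peres, Popov and Sousi~\cite{pps} proved recurrence for sufficiently large $\gamma$, and their trace test gives transience for $\gamma<m-1$. The transition occurs at order $m^2$.

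\begin{theorem}\label{thm:pps}
The walk is transient if $1\le\gamma\le m^2/5-m$, and recurrent if $\gamma\ge4m^2$.
\end{theorem}

\section{Numerical Illustration}

Table~\ref{tab:values} evaluates Theorems~\ref{thm:dimension} and~\ref{thm:floor} for $V=10^5$. The entries come from the formulas, and no simulation is involved. In every row, a model that ignores its context has return dimension $99{,}999$. For this vocabulary, the critical logit spread lies between $18.0$ and $24.1$.

\begin{table}[ht]
\centering
\begin{tabular}{cccl}
\toprule
Floor $\eps$ & Lower bound on $d^*$ & Upper bound on $d^*$ & Conclusion\\
\midrule
$10^{-7}$ & 427.0 & 474.1 & every model is transient\\
$10^{-8}$ & 42.7 & 56.9 & every model is transient\\
$10^{-9}$ & 4.27 & 9.41 & every model is transient\\
$10^{-10}$ & 0.42 & 2.74 & not decided by our bounds\\
$10^{-11}$ & 0.04 & 1.46 & the max--min decoder is recurrent\\
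\bottomrule
\end{tabular}
\caption{Bounds on the optimal return dimension, rounded outward.}
\label{tab:values}
\end{table}

\section{Conclusion and Discussion}

In this work, we determined when the cumulative prediction error of a language model can keep returning. The threshold lies at a probability floor of order $V^{-2}$ and at a logit spread of $2\ln V+O(1)$. For $V^{-2}\ll\eps\ll V^{-1}$, adaptivity lowers the dimension of the error from $V-1$ to $(\beta^2/4+o(1))\eps V^2$, and no further.

These results concern arbitrarily long generations. Their prefactors and radii depend on $V$ and $\eps$, and we make no claim about trained models at current context lengths. We have not determined the exact constant in the recurrence threshold, nor the leading constant of $d^*$ when $\eps V$ stays bounded away from zero.

\appendix
\section{Proof}

We work with a general martingale, so that the same lemmas cover decoding and lattice walks. Let $\HH=\{x\in\R^V:\sum_ix_i=0\}$. Let $\{X_t\}$ be a martingale in $\HH$ with $X_0=0$ and increments of norm at most $2$. When we discuss one step, we condition on the past and write
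\[
x=X_{t-1},\qquad e=X_t-X_{t-1},\qquad\Sigma=\E[ee^\top].
\]
We use three conditions, with constants $\sigma,\eps,\rho>0$. When a condition is assumed, it holds at every step.
\begin{itemize}
\item[(A)] $v^\top\Sigma v\le\|v\|_\infty^2$ for all $v\in\R^V$.
\item[(B)] $\Sigma_{ii}\ge\sigma^2$ for all $i$.
\item[(C)] There are distinct indices $i^+,i^-$ at which $x$ is largest and smallest, respectively, such that $\Sigma_{ii}\le\eps$ for $i\ne i^\pm$, and $v^\top\Sigma v\ge\frac\rho4(v_{i^+}-v_{i^-})^2$ for all $v$.
\end{itemize}
Condition (C) is unchanged when $x$ is multiplied by a positive number. For decoding, we have
\[
v^\top\Sigma v=\min_{b\in\R}\sum_ig_i(v_i-b)^2,\qquad\Sigma_{ii}=g_i(1-g_i).
\]
Hence every model satisfies (A). A floor $\eps$ gives (B) with $\sigma^2=\eps(1-\eps)$. The max--min decoder satisfies (C) with $\rho=1-\eps V$. Constants below may depend on $V$ and the other fixed parameters, but not on the step or the state.

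\begin{lemma}\label{lem:functions}
There are $C^1$ functions $\phi,u:\R\to\R$ with Lipschitz derivatives such that:
\begin{enumerate}
\item $\phi$ is odd and nondecreasing, $\phi(\xi)=\sgn\xi$ for $|\xi|\ge\beta$, and $\phi'+\xi\phi\ge\beta$;
\item $u(\xi)\ge\max\{|\xi|,u(0)\}$, $u(0)>0$, $u(\xi)=|\xi|$ for $|\xi|\ge\beta$, and $u''-\xi u'+u\le\beta$ almost everywhere.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $I(\xi)=\int_0^\xi e^{r^2/2}dr$ and $J(\xi)=e^{\xi^2/2}-\xi I(\xi)$. Then $J(0)=1$ and $J'=-I$. So $J$ is even and strictly concave, and $\beta$ is its only positive zero. For $|\xi|\le\beta$, define
\[
\phi(\xi)=\beta e^{-\xi^2/2}I(\xi),\qquad u(\xi)=\beta-J(\xi)/I(\beta),
\]
and extend both functions as in the statement.

On $[-\beta,\beta]$ we have $\phi'=\beta e^{-\xi^2/2}J\ge0$ and $\phi'+\xi\phi=\beta$. Also $\phi(\beta)=1$ and $\phi'(\beta)=0$. Outside this interval, $\phi'+\xi\phi=|\xi|\ge\beta$.

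Next, $u(\beta)=\beta$ and $u'(\beta)=1$, so $u$ is even, convex and $C^1$. This gives the lower bound on $u$, and $u(0)=\beta(1-e^{-\beta^2/2})>0$. Since $J''-\xi J'+J=0$, the expression $u''-\xi u'+u$ equals $\beta$ on $(-\beta,\beta)$. It equals $0$ for $|\xi|>\beta$.
\end{proof}

\begin{lemma}\label{lem:upper}
Assume (A) and (B), and put $\vartheta=\beta V\sigma/2$. Then $\Pr(\|X_n\|\le r)\le C(r/\sqrt n)^{\vartheta^2}$ for $n,r\ge1$, where $C=C(V,\sigma)$. If $\vartheta^2>2$, the martingale is transient.
\end{lemma}

\begin{proof}
Let $\psi(\xi)=\int_0^\xi\phi$, so that $0\le\psi(\xi)\le|\xi|$. For $s\ge1$, put
\[
\Psi_s(x)=\vartheta\sigma\sum_i\psi(\xi_i),\qquad\xi_i=\frac{x_i}{\sigma\sqrt s}.
\]
Since $\phi'$ is Lipschitz, we have, uniformly in $x$,
\[
\Psi_s(x+e)-\Psi_s(x)=\frac\vartheta{\sqrt s}\sum_i\phi(\xi_i)e_i+\frac\vartheta{2\sigma s}\sum_i\phi'(\xi_i)e_i^2+O(s^{-3/2}).
\]
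We expand the exponential to second order and use $\E e=0$. Applying (A) with $|\phi|\le1$, and (B) with $\phi'\ge0$, gives
\begin{equation}\label{eq:space}
\ln\E\exp(-\Psi_s(x+e))\le-\Psi_s(x)+\frac1{2s}\Big(\vartheta^2-\vartheta\sigma\sum_i\phi'(\xi_i)\Big)+O(s^{-3/2}).
\end{equation}
By Lemma~\ref{lem:functions},
\[
-\partial_s\Psi_s(x)=\frac{\vartheta\sigma}{2s}\sum_i\xi_i\phi(\xi_i)\ge\frac{\vartheta\sigma}{2s}\sum_i(\beta-\phi'(\xi_i)).
\]
The function $\phi'$ is Lipschitz and compactly supported. So the right side changes by $O(s^{-2})$ over $[s,s+1]$, uniformly in $x$. We integrate over this interval and substitute into~\eqref{eq:space}. The terms with $\phi'$ cancel, and $\vartheta\sigma\beta V=2\vartheta^2$. Thus
\[
\ln\E\exp(-\Psi_s(x+e))\le-\Psi_{s+1}(x)-\frac{\vartheta^2}{2s}+O(s^{-3/2}).
\]
Apply this to steps $n,n-1,\dots,1$ with $s=r^2,r^2+1,\dots,r^2+n-1$. The errors are summable, so
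\[
\E\exp(-\Psi_{r^2}(X_n))\le C\Big(\frac{r^2}{r^2+n}\Big)^{\vartheta^2/2}.
\]
If $\|X_n\|\le r$, then $\Psi_{r^2}(X_n)\le\vartheta\sqrt V$. Markov's inequality gives the stated bound. If $\vartheta^2>2$, the bound is summable in $n$ for every integer $r$, and the Borel--Cantelli lemma gives transience.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:upper}}]
Apply Lemma~\ref{lem:upper} with $\sigma^2=\eps(1-\eps)$.
\end{proof}

For the remaining proofs, define
\[
\cA_\Sigma F(z)=\tr(\Sigma\nabla^2F(z))+z\cdot\nabla F(z).
\]
For $z\in\HH$ this depends only on the restriction of $F$ to $\HH$, because the increments lie in $\HH$. If $F=\exp(-\Phi)$, then
\begin{equation}\label{eq:log}
\frac{\cA_\Sigma F}F=\nabla\Phi^\top\Sigma\,\nabla\Phi-\tr(\Sigma\nabla^2\Phi)-z\cdot\nabla\Phi .
\end{equation}
We call $F:\HH\to(0,1]$ a \emph{profile} if it is $C^2$, and if $F$ and its first two derivatives are $O(\exp(-c\|z\|^2))$ for some $c>0$. The next lemma is the main step.

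\begin{lemma}\label{lem:profile}
Let $\theta=\beta V\sqrt\eps/2$ and $d_0>(1+\theta)^2/\rho$. There are a profile $F$, equal to $1$ near the origin, and a compact set $\mathcal K\subset\HH$ with the following property. Whenever $(z,\Sigma)$ satisfies (A) and (C),
\[
\cA_\Sigma F(z)\ge-d_0F(z),\qquad\text{and}\qquad\cA_\Sigma F(z)\ge F(z)\ \text{ if }z\notin\mathcal K .
\]
\end{lemma}

\begin{proof}
\emph{Construction.} Put $a=\sqrt\eps$ and $k=(1+\theta)/\rho$, and let $\eta>0$ be small. Choose a $C^1$ function $h$ with
\[
h=0\text{ on }(-\infty,0],\qquad0\le h'\le1,\qquad h(y)\ge y-\eta,
\]
and let $G(y)=\int_0^yh$. Let $\omega$ be the standard normal density, and write $\langle f\rangle=\int f\omega$. For $z\in\R^V$, define the following functions of $\xi\in\R$:
\[
U(\xi)=\sum_i|z_i-a\xi|,\qquad D=U-Va\,u,\qquad f=h\circ D,\qquad S_i(\xi)=\sgn(z_i-a\xi).
\]
Set $\Phi(z)=k\langle G\circ D\rangle$ and $F=\exp(-\Phi)$.

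Differentiating under the integral gives $\partial_i\Phi=k\langle fS_i\rangle$. We split this integral at $\xi=z_i/a$ and differentiate again:
\begin{equation}\label{eq:hessian}
\partial_{ij}\Phi=k\langle h'(D)S_iS_j\rangle+\mathbb{I}_{\{i=j\}}\frac{2k}a\,(f\omega)(z_i/a).
\end{equation}
These derivatives are continuous in $z$ by dominated convergence, and they grow at most linearly. Moreover $\langle D\rangle\ge\|z\|_1-C$, so Jensen's inequality gives $\Phi(z)\ge kG(\|z\|_1-C)$. Since $G$ grows quadratically, $F$ is a profile.

Now let $z\in\HH$. If $a\xi\ge\max_iz_i$ or $a\xi\le\min_iz_i$, then
\[
U(\xi)=\Big|\sum_i(z_i-a\xi)\Big|=Va|\xi|\le Va\,u(\xi).
\]
Hence the Lipschitz function $f$ satisfies
\begin{equation}\label{eq:support}
f(\xi)=0\quad\text{unless}\quad\min_iz_i<a\xi<\max_iz_i .
\end{equation}
Inside this interval, convexity gives $U\le V\|z\|_\infty$. So if $\|z\|_\infty\le a\,u(0)$, then $D\le0$ everywhere and $F(z)=1$.

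\emph{The first term of~\eqref{eq:log}.} Put $N=k\langle f\rangle$. By~\eqref{eq:support}, $\partial_{i^+}\Phi=N$ and $\partial_{i^-}\Phi=-N$. Condition (C) gives
\begin{equation}\label{eq:gain}
\nabla\Phi^\top\Sigma\,\nabla\Phi\ge\rho N^2 .
\end{equation}

\emph{The other two terms.} By (A), the first part of~\eqref{eq:hessian} contributes at most $k$ to $\tr(\Sigma\nabla^2\Phi)$. By~\eqref{eq:support}, the second part vanishes at $i^\pm$, and all other indices have $\Sigma_{ii}\le a^2$. The step function $U'$ jumps by $2a$ at each point $z_i/a$, counted with multiplicity. Integrating by parts,
\[
\tr(\Sigma\nabla^2\Phi)\le k+2ka\sum_i(f\omega)(z_i/a)=k+k\int f\omega\,dU'=k+k\langle(\xi f-f')U'\rangle .
\]
Since $\sum_iz_iS_i=U-\xi U'$ almost everywhere, we have $z\cdot\nabla\Phi=k\langle f\,(U-\xi U')\rangle$. Adding,
\begin{equation}\label{eq:loss}
\tr(\Sigma\nabla^2\Phi)+z\cdot\nabla\Phi\le k+k\langle fU-f'U'\rangle .
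\end{equation}
We substitute $U=Va\,u+D$ and treat the two parts separately. Integration by parts and Lemma~\ref{lem:functions} give
\[
\langle fu-f'u'\rangle=\langle f\,(u''-\xi u'+u)\rangle\le\beta\langle f\rangle .
\]
For the second part, $fD\le f^2+\eta f$, and $f'D'=h'(D)(D')^2\ge(f')^2$ almost everywhere. Theorem~\ref{thm:poincare} gives
\[
\langle fD-f'D'\rangle\le\langle f^2\rangle-\langle(f')^2\rangle+\eta\langle f\rangle\le\langle f\rangle^2+\eta\langle f\rangle .
\]

\emph{Conclusion.} We combine these estimates with~\eqref{eq:log}, \eqref{eq:gain} and~\eqref{eq:loss}. Since $\beta Va=2\theta$,
\[
\frac{\cA_\Sigma F}F\ge\Big(\rho-\frac1k\Big)N^2-(2\theta+\eta)N-k .
\]
Here $\rho-1/k=\rho\theta/(1+\theta)>0$. The minimum of the right side over $N$ is
\[
-\frac{(1+\theta)(\theta+\eta/2)^2}{\rho\theta}-\frac{1+\theta}\rho .
\]
This tends to $-(1+\theta)^2/\rho$ as $\eta\to0$, which proves the first inequality for small $\eta$. The second follows because $N\ge k(\langle D\rangle-\eta)\to\infty$ as $\|z\|\to\infty$.
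\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
Put $\rho=1-\eps V$. Choose $d_0$ with $(1+\theta)^2/\rho<d_0<d$, and take $F$ and $\mathcal K$ from Lemma~\ref{lem:profile}. Let $Q=F-\delta$ with $0<\delta<1$. On $\mathcal K$,
\[
\cA_\Sigma Q+dQ\ge(d-d_0)\min_{\mathcal K}F-d\delta,
\]
and we fix $\delta$ so small that the right side is at least $\delta$. At points outside $\mathcal K$ with $Q\ge0$, we have $\cA_\Sigma Q+dQ\ge F\ge\delta$. Thus $\cA_\Sigma Q+dQ\ge\delta$ on the whole compact set $\{Q\ge0\}$.

Put $Q_s(x)=s^{-d/2}Q(x/\sqrt s)$, and suppose that $z=x/\sqrt s$ lies in this set. The displacement $\zeta=(x+e)/\sqrt{s-1}-z$ satisfies
\[
\|\zeta\|=O(s^{-1/2}),\qquad\E\zeta=\frac z{2s}+O(s^{-2}),\qquad\E[\zeta\zeta^\top]=\frac\Sigma s+O(s^{-2}).
\]
The Hessian of $Q$ is uniformly continuous on compact sets, so Taylor's formula gives
\[
\E\,Q_{s-1}(x+e)-Q_s(x)=\tfrac12s^{-d/2-1}\big(\cA_\Sigma Q(z)+dQ(z)+o(1)\big),
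\]
uniformly as $s\to\infty$. This is nonnegative for all $s$ above some $s_0\ge2$. For such $s$, the positive parts satisfy $\E\,Q^+_{s-1}(x+e)\ge Q_s^+(x)$ at every state, since the inequality is trivial where $Q_s(x)<0$. Iterating from $\bm M_0=0$,
\[
\E\,Q_s^+(\bm M_n)\ge(1-\delta)(s+n)^{-d/2}\qquad(s\ge s_0).
\]
Choose $R_0\ge1$ such that $Q<0$ outside the ball of radius $R_0$. Since $Q\le1$,
\[
\Pr(\|\bm M_n\|\le R_0\sqrt s)\ge(1-\delta)\Big(\frac s{s+n}\Big)^{d/2}.
\]
The theorem follows with $R=R_0\sqrt{s_0}$ and $s=(r/R_0)^2\le n$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:dimension}}]
The two inequalities are Theorems~\ref{thm:upper} and~\ref{thm:lower} with $r$ fixed. If $\theta\to\infty$ and $\eps V\to0$, both bounds equal $(1+o(1))\theta^2$.
\end{proof}

The next lemma turns a profile into an almost sure statement.

\begin{lemma}\label{lem:test}
Suppose that $\tr\Sigma\ge c>0$ at every step, and let $F$ be a profile. Suppose that one of the following holds. In each case the inequality is required at every step, at all points $x/\sqrt s$ with $s>0$, for a number $\kappa\in(0,C]$ that may depend on the past but not on $s$.
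\begin{enumerate}
\item $\cA_{\kappa\Sigma}F\le-d_0F$, where $d_0>2$.
\item $\cA_{\kappa\Sigma}F\ge-d_0F$, where $0<d_0<2$ and $F=1$ near the origin.
\end{enumerate}
Then the martingale is transient in case 1 and recurrent in case 2.
\end{lemma}

\begin{proof}
Let $\tau$ be the exit time from the ball of radius $r$. Optional stopping gives
\[
c\,\E[\tau\wedge n]\le\E\|X_{\tau\wedge n}\|^2\le(r+2)^2.
\]
So the martingale is almost surely unbounded.

Choose $d$ strictly between $2$ and $d_0$. In cases 1 and 2, respectively, define
\[
L(x)=\int_0^\infty s^{-d/2}F(x/\sqrt s)\,ds,\qquad L(x)=\int_0^\infty s^{-d/2}\big(1-F(x/\sqrt s)\big)\,ds .
\]
The integral and its first two derivatives converge locally uniformly on $\HH\setminus\{0\}$. So $L$ is positive and $C^2$ there, and it is homogeneous of degree $2-d$.

For $x\ne0$, the function $s^{-d/2}F(x/\sqrt s)$ tends to zero at both ends of $(0,\infty)$. Its derivative in $s$ is $-\frac12s^{-d/2-1}(dF+z\cdot\nabla F)$, evaluated at $z=x/\sqrt s$, and therefore has integral zero. Taking the upper sign in case 1 and the lower sign in case 2, we obtain
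\begin{align*}
\kappa\tr(\Sigma\nabla^2L(x))&=\pm\int_0^\infty s^{-d/2-1}(\cA_{\kappa\Sigma}F+dF)(x/\sqrt s)\,ds\\
&\le-|d-d_0|\int_0^\infty s^{-d/2-1}F(x/\sqrt s)\,ds\le-c'\|x\|^{-d}.
\end{align*}
The Hessian of $L$ is continuous and homogeneous of degree $-d$. Hence
\[
\E L(x+e)-L(x)=\tfrac12\tr(\Sigma\nabla^2L(x))+o(\|x\|^{-d})\le0
\]
whenever $\|x\|>R$, for a suitable constant $R>2$.

In case 1, put $L(0)=\infty$ and $b=\inf_{\|x\|\le R}L(x)>0$. Then $\min\{L(X_t),b\}$ is a nonnegative supermartingale, so it converges almost surely. Since $X$ is unbounded and $L$ vanishes at infinity, the limit is zero. Thus $\|X_t\|\to\infty$.

In case 2, fix a time $t_0$. The process $L(X_t)$, $t\ge t_0$, stopped when $\|X_t\|\le R$, is a nonnegative supermartingale. It is therefore almost surely bounded. Since $X$ is unbounded and $L$ tends to infinity at infinity, the process must be stopped. This holds for every $t_0$, which proves recurrence.
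\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:floor}}]
The first statement follows from Lemma~\ref{lem:upper}. For the second, note that (C) gives $\tr\Sigma\ge\rho/2$. Choose $d_0$ with $(1+\theta)^2/\rho<d_0<2$, and apply Lemmas~\ref{lem:profile} and~\ref{lem:test} with $\kappa=1$. Finally, if $\eps\le1/(5V^2)$, then $\theta<0.3$ and $\eps V\le0.1$. So $(1+\theta)^2<1.69<1.8\le2(1-\eps V)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:logit}}]
The model in the second statement is the max--min decoder with $\eps=1/(2e^B+V-2)<1/(5V^2)$. It is recurrent by Theorem~\ref{thm:floor}.

For the first statement, put $K=e^{-5}V^2$. At a given step, let $q=\min_ig_i$ and $\kappa=1/(q(1-q))$. Since $1/(KV)\le q\le1/2$, the number $\kappa$ is bounded and $\tr\Sigma$ is bounded away from zero. From $q\le g_i\le\min\{Kq,1-q\}$ we get
\[
b_i:=\kappa\Sigma_{ii}\in[1,K].
\]
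The multinomial form of the covariance also gives
\begin{equation}\label{eq:diag}
v^\top\Sigma v=\sum_{i<j}g_ig_j(v_i-v_j)^2\le2\sum_i\Sigma_{ii}v_i^2 .
\end{equation}
Put $\mu=1/(4\sqrt K)$, and define
\[
\chi(y)=\mu\,\phi(y/\sqrt2)+2\mu^2y,\qquad F(z)=\exp\Big(-\sum_i\int_0^{z_i}\chi\Big).
\]
Then $F$ is a profile. By~\eqref{eq:log} and~\eqref{eq:diag},
\[
-\frac{\cA_{\kappa\Sigma}F}F\ge\sum_i\Big[b_i\big(\chi'(z_i)-2\chi(z_i)^2\big)+z_i\chi(z_i)\Big].
\]
In the next two displays, $\phi$ and $\phi'$ are evaluated at $y/\sqrt2$. Since $\phi^2\le1$,
\[
\chi'-2\chi^2\ge\frac\mu{\sqrt2}\phi'-8\mu^3y\phi-8\mu^4y^2 .
\]
We have $\phi'\ge0$, $y\phi\ge0$ and $8K\mu^2=1/2$. So for every $b\in[1,K]$, Lemma~\ref{lem:functions} gives
\[
b(\chi'-2\chi^2)+y\chi\ge\frac\mu{\sqrt2}\Big(\phi'+\frac y{\sqrt2}\phi\Big)+\frac32\mu^2y^2\ge\frac{\mu\beta}{\sqrt2}.
\]
Thus $\cA_{\kappa\Sigma}F\le-d_0F$ everywhere, with
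\[
d_0=\frac{\beta V}{4\sqrt{2K}}=\frac{\beta e^{5/2}}{4\sqrt2}>2 .
\]
Lemma~\ref{lem:test} gives transience.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:blind}}]
Let $\eps=1/(5V^2)$ and $\rho=1-\eps V$. The first model is the max--min decoder, which is recurrent. The second uses~\eqref{eq:decoder} with $i^+=1$ and $i^-=2$ at every step.

Under the second model, the token counts are multinomial. By Stirling's formula, each count vector has probability $O(n^{-(V-1)/2})$. A ball of fixed radius contains boundedly many count vectors, so the Borel--Cantelli lemma gives transience for $V\ge4$.

Under both models, given any prefix, the realized probability is $\eps+\rho/2$ with probability $2\eps+\rho$, and is $\eps$ otherwise. The two streams are therefore i.i.d.\ with the same law. Both models have the same constant value of $\|\bm g_t\|^2$, so both have $\E\|\bm M_n\|^2=n(1-\|\bm g_1\|^2)$.
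\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:pps}}]
Start the walk $Z_t$ at the origin, and put $X_t=\frac12(Z_t,-Z_t)$. This is a martingale in $\HH$ with $V=2m$. If coordinate $j$ is selected with probability $\pi_j$, then
\[
v^\top\Sigma v=\frac14\sum_{j=1}^m\pi_j(v_j-v_{j+m})^2 .
\]
The two copies of the favored coordinate are a largest and a smallest coordinate of $X_t$. So (A), (B) and (C) hold with
\[
\sigma^2=\eps=\frac1{4(\gamma+m-1)},\qquad\rho=\frac\gamma{\gamma+m-1},\qquad\vartheta=\theta=\frac{\beta m}{2\sqrt{\gamma+m-1}} .
\]
If $\gamma\le m^2/5-m$, then $\vartheta^2>5\beta^2/4>2$, and Lemma~\ref{lem:upper} gives transience.

If $\gamma\ge4m^2$, then $\theta\le\beta/4$ and $\rho\ge12/13$. So $(1+\theta)^2<1.77<2\rho$. By Lemmas~\ref{lem:profile} and~\ref{lem:test}, the walk almost surely visits a fixed finite set infinitely often. Since it is an irreducible Markov chain, it is recurrent.
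\end{proof}

\end{document}
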